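# Computation matters

Claude

*Autonomous unpublished manuscript*

## Why the race between attacks and defenses need not end

### Abstract

*Must the race between adversarial attacks and defenses come to rest?* Pinot et al. (2020) showed that their attack–defense game has no pure Nash equilibrium, and asked whether randomization restores one. Later minimax theorems say that it does, but they put no bound on the cost of running the strategies. We study the game when the data, the classifier and the attack are all given by randomized circuits of polynomial size. For three or more classes and $\ell_p$ perturbations, $p\in\{1,2,\dots,\infty\}$, we prove that approximate equilibria exist for all tasks **if and only if** $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$. If one-way functions exist, the failure is total and already occurs with two classes. On one fixed task, every efficient randomized classifier is brought down to chance by an efficient attack, and every efficient attack is answered by an efficient classifier with vanishing error.

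## 1. Introduction

Defenses against adversarial examples are usually built to resist known attacks, and many have then fallen to attacks designed for them (Athalye et al., 2018). An equilibrium would end this cycle. It would provide a classifier that no later attack degrades, together with an attack showing that no later classifier does better.

Pinot et al. (2020) proved that deterministic players have no equilibrium once the Adversary pays for its perturbations. They left the randomized case open. It has since been settled positively for players with unlimited computation (Meunier et al., 2021; Pydi & Jog, 2021; García Trillos et al., 2023). This leaves two questions about strategies that can be run.

**Q1:** Does randomization give an equilibrium between efficient players?

**A1:** No, if one-way functions exist. In Section 4 we construct a binary task on which the error is $1/2$ when the Adversary moves last and $0$ when the Defender moves last. This is the largest possible duality gap. A constant gap remains under both penalties of Pinot et al., for every regularization weight $\lambda<1$.

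**Q2:** Exactly what would it take for efficient equilibria always to exist?

**A2:** For three or more classes, every polynomial-space computation would need to have polynomial-size circuits, and this condition is also sufficient (Sections 5 and 6). In particular, breaking all cryptography, or even proving $\mathsf P=\mathsf{NP}$, would not guarantee equilibria unless this further collapse held too.

## 2. Related Work

**Minimax theorems.** Meunier et al. (2021) prove that the randomized game has no duality gap. Pydi & Jog (2021) and García Trillos et al. (2023) express its value through optimal transport. Gnecco Heredia et al. (2023; 2025) compare randomized and deterministic optima. We show that the equality of the two values fails when both players must be efficient.

**Computational robustness.** Computation can handicap the Defender (Bubeck et al., 2019; Degwekar et al., 2019) or the Adversary (Garg et al., 2020). These results compare efficient players with unbounded ones, whereas we compare the two orders of play between efficient players. Głuch et al. (2025) apply the minimax theorem to circuits of prescribed sizes, in a model that allows detection. Their defenses resist attackers smaller than themselves.

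**Games between bounded players.** The closest work is by Halpern et al. (2015). Assuming exponentially hard one-way functions, they construct a zero-sum game without polynomial-time equilibrium, in which the player who solves more puzzles wins. The idea of puzzles of graded difficulty in Section 4 is theirs. We realize it in $\ell_p$-robust classification, where the payoff only compares two labels, and from arbitrary one-way functions. Section 5 then replaces the cryptographic hypothesis by a necessary and sufficient one.

**Proof techniques.** Our puzzles reveal hash bits of a preimage, as in Håstad et al. (1999). Lemma 3 uses Shen's (1992) arithmetization and its self-correction (Trevisan & Vadhan, 2007). Its soundness argument is in the spirit of no-signaling proofs (Ito et al., 2009). Lemma 5 is the circuit decomposition of Giacomelli et al. (2016), and Lemma 6 is a simulation argument in the spirit of Trevisan et al. (2009). PSPACE also governs the values of one-round refereed games (Feige & Kilian, 1997) and of causal transport between circuits (arXiv:2612.12708). Hardness of computing a value does not by itself exclude equilibria between efficient players, since neither player may be able to exploit the other's mistakes.

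## 3. A Game between Efficient Players

### 3.1 Problem statement

**Notation.** Fix the number of classes $K\ge2$, an exponent $p\in\{1,2,\dots\}\cup\{\infty\}$ and a weight $\lambda\in[0,1)$. Write $[K]=\{1,\dots,K\}$. All other objects depend on a size parameter $n$, which ranges over an infinite set $I$ attached to the task. Limits are taken along $I$. A possibly randomized map is *efficient* if it is computed by Boolean circuits of size polynomial in $n$. A quantity is *negligible* if it is $n^{-\omega(1)}$.

**Classification task.** A task consists of a grid $\mathcal X=\{0,\frac1M,\dots,1\}^d$, a radius $\epsilon\in(0,1]$, and an efficiently samplable distribution $\mathcal D$ on $\mathcal X\times[K]$. Both $d$ and $\log M$ are polynomially bounded.

**Attacks and defenses.** A classifier $m$ is a randomized map from $\mathcal X$ to $[K]$. An attack $\phi$ is a randomized map sending $(x,y)$ to a point $z\in\mathcal X$ with $\|z-x\|_p\le\epsilon$. For $(X,Y)\sim\mathcal D$ and $Z=\phi(X,Y)$, the Adversary receives

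$$\mathcal R(m,\phi)=\mathbb P\big(m(Z)\ne Y\big)-\lambda\,\mathbb E\,\Omega(X,Z).$$

As in Pinot et al., $\Omega$ is either the *mass penalty* $\mathbf 1\{x\ne z\}$ or the *norm penalty* $\|x-z\|_p$. Both lie between $0$ and $\mathbf 1\{x\neq z\}$ on allowed moves. The standard game has $\lambda=0$.

### 3.2 Efficient equilibria

Efficient classifiers include polynomial-size neural networks, mixtures of polynomially many of them, and their versions with injected noise.

**Definition 1 (Efficient values).** With $m$ and $\phi$ ranging over efficient strategies, set

$$V^+=\inf_m\sup_\phi\ \limsup_n\mathcal R(m,\phi),\qquad V^-=\sup_\phi\inf_m\ \limsup_n\mathcal R(m,\phi).$$

In $V^+$ the attack may contain the code of the classifier, so adaptive attacks are covered. In $V^-$ one attack must transfer to all efficient classifiers. Always $V^-\le V^+$.

**Definition 2 (Efficient equilibrium).** A pair of efficient strategies $(m,\phi)$ is a *$\delta$-equilibrium* if, for all efficient $m'$ and $\phi'$,

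$$\limsup_n\big[\mathcal R(m,\phi')-\mathcal R(m',\phi)\big]\le\delta.$$

The existence of a $\delta$-equilibrium implies $V^+-V^-\le\delta$.

**Remark.** We describe our tasks in integer coordinates. Translating and dividing by a large $M$ puts them in the form above. The proofs allow non-integer attacks, so they hold on any finer grid. We also ignore exponentially small errors caused by sampling from fair bits, as these change no limit.

## 4. Cryptographic regime

We say that *one-way functions exist* if, for some infinite set $I$, there is an efficient deterministic $f$ on $\{0,1\}^n$ such that every efficient algorithm finds a preimage of $f(\sigma)$, for uniform $\sigma$, with negligible probability. Fix such an $f$.

**Puzzles.** Draw independently and uniformly $\sigma\in\mathbb F_2^n$, a level $j\in\{0,\dots,2n\}$, and then a matrix $H\in\mathbb F_2^{j\times n}$. The *puzzle* is

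$$P=(f(\sigma),j,H,H\sigma).$$

A *solver* is an efficient deterministic map that returns either $\bot$ or a string consistent with the value of $f$ and the hash value in its input. Every solver can be improved by an amount that does not depend on its size.

**Lemma 1.** *Let $S$ be a solver.*

1. *The probability that $S(P)\notin\{\sigma,\bot\}$ is negligible.*
2. *Some solver $S^+$ satisfies $\mathbb P(S(P)=\bot,\ S^+(P)\ne\bot)\ge\frac1{3n}$ for large $n$.*

**Pads.** Let $t=n^5$, let $q\in[n^3,2n^3)$ be a power of two, and put $\ell=\log_2q+K$. Draw $t$ independent puzzles $P_i$, with secrets $\sigma_i$, and independent uniform matrices $R_i\in\mathbb F_2^{\ell\times n}$. The *pad* of puzzle $i$ is $W_i=R_i\sigma_i$.

**Lemma 2.** *For every polynomial $s$ there is a solver $S$ with the following property. Let $\mathcal E$ be any set of puzzles on which $S$ returns $\bot$, and let $\chi_i=\mathbf 1\{P_i\in\mathcal E\}$. Let $W_i'$ be a fresh uniform string if $\chi_i=1$, and $W_i'=W_i$ otherwise. Then circuits of size $s$ distinguish*

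$$(P_i,R_i,\chi_i,W_i)_{i\le t}\quad\text{from}\quad(P_i,R_i,\chi_i,W'_i)_{i\le t}$$

*with advantage at most $1/n$.*

**The task.** Read a pad $W$ as an integer $w_0\in\{0,\dots,q-1\}$ followed by bits $w_1,\dots,w_K$, and put $c_k(W)=w_0+w_k$. The label $Y$ is uniform. The first $t$ coordinates of the input are

$$X_i=c_Y(W_i).$$

The other coordinates hold a fixed-length binary encoding of $(P_i,R_i)_{i\le t}$, multiplied by $3t$. The radius is $\epsilon=t^{1/p}$.

Whoever solves puzzle $i$ can extract a little information about the label from $X_i$, and can also rewrite that information. A stronger Adversary rewrites everything the Defender can read. A stronger Defender reads only the coordinates whose pads are hidden from the Adversary.

**Theorem 1 (The last player wins).** *Assume that one-way functions exist. For every $K\ge2$, the task above has both of the following properties.*

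1. *For every efficient randomized classifier, some efficient attack causes error at least $1-1/K-o(1)$ and moves the input with probability at most $1-1/K$.*
2. *For every efficient randomized attack, some efficient deterministic classifier has error $o(1)$, both under that attack and on clean data.*

*Hence $V^-=0$ and $V^+\ge(1-\lambda)(1-1/K)$.*

**Remark.** For the mass penalty, and thus also for $\lambda=0$, no task has a larger gap. Take an efficient classifier with clean error $e$, follow it with probability $\lambda$, and guess uniformly otherwise. Moving a point gains at most $\lambda$ and costs $\lambda$, so the payoff is at most $\lambda e+(1-\lambda)(1-1/K)$. The identity attack shows that $V^-$ is at least the infimum of the limiting clean errors.

**Consequence 1.** (*No attack is a final benchmark.*) On this task, every efficient classifier can be broken. Yet any fixed efficient attack reports almost perfect robustness for some efficient classifier.

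**Consequence 2.** (*Retraining can succeed forever without converging.*) Alternating the two parts of the theorem gives an infinite sequence of efficient defenses and attacks. Each defense is almost perfect against the preceding attack and falls to chance under the next. Mixing the earlier defenses does not help, because their mixture is again an efficient classifier.

## 5. Computation matters

We now suppose that one-way functions do not exist. The Defender can then respond almost optimally to any efficient attack. We build a task on which every efficient classifier can be broken, while a single attack that breaks them all would compute a PSPACE-complete function.

**Cover systems.** A *cover system* has a set $V$ of variables and a set $E$ of equations of the form $\sum_{v\in e}u_v=1$. It is *explicit* if:

- variables and equations have efficiently recognizable names of polynomial length;
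- the variables of an equation, and the equations containing a variable, form nonempty lists that can be computed efficiently;
- a uniform equation can be sampled efficiently.

Let $\Delta\ge2$ be a polynomial bound on the lengths of these lists. The *defect* of $u:V\to[0,\infty)$ is the average over $e\in E$ of $|\sum_{v\in e}u_v-1|$.

**Lemma 3.** *For every language $\mathcal L\in\mathsf{PSPACE}$ there are explicit cover systems and an inverse polynomial $\theta$ such that:*

1. *the $n$-th system has a solution in $\{0,1\}^V$;*
2. *if a circuit of size $s$ computes a vector of defect at most $\theta$, then $\mathcal L\cap\{0,1\}^n$ has a circuit of size $\mathrm{poly}(n,s)$.*

**Three marginals.** Let $O$ be the set of incidences $o=(v,e)$ with $v\in e$. Write $o^+=(v,e')$, where $e'$ follows $e$ cyclically in the list of $v$. The *valid triples* are

$$\mathrm{on}(o)=\big(o,o,(e,1)\big),\qquad \mathrm{off}(o)=\big(o,o^+,(e,0)\big).$$

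Let $\mu_1$ and $\mu_2$ be uniform on $O$. Put $\mu_3(e,1)=1/|O|$ and $\mu_3(e,0)=(|e|-1)/|O|$.

**Lemma 4.** *The laws $\mu_k$ are efficiently samplable, and they are the marginals of a law $\pi^*$ on valid triples. Conversely, let $\pi$ be a law on valid triples whose marginals satisfy $\|\pi_k-\mu_k\|_1\le\eta$. Suppose that $\tilde u:O\to[0,\infty)$ satisfies*

$$\mathbb E_{o\sim\mu_1}\big|\tilde u(o)-|O|\,\pi(\mathrm{on}(o))\big|\le\eta .$$

*Then evaluating $\tilde u$ at the first incidence of each variable gives a vector of defect at most $6\Delta^2\eta$.*

The next lemma turns validity into equalities between strings. Indices are taken modulo 3.

**Lemma 5 (Giacomelli et al., 2016).** *There are a polynomial $b$ and efficient randomized maps $\mathrm{Share},\mathrm{Sim}_1,\mathrm{Sim}_2,\mathrm{Sim}_3$ with these properties.*

1. *For a valid triple $a=(a_1,a_2,a_3)$, $\mathrm{Share}(a)$ consists of strings $Q_1,Q_2,Q_3\in\{\pm1\}^b$. The pair $(Q_{k+1},Q_{k+2})$ has the law of $\mathrm{Sim}_k(a_k)$. The string $Q_k$ is an efficient function of this pair and $a$.*
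2. *The name $a_k$ can be read efficiently from any output of $\mathrm{Sim}_k(a_k)$. If $(Q_{k+1},Q_{k+2})$ is a possible output of $\mathrm{Sim}_k(a_k)$ for each $k$, then $(a_1,a_2,a_3)$ is valid.*

**The task.** A *block* is a vector with three slots of length $b$. To sample a block of role $k$, draw a name $a_k\sim\mu_k$, run $\mathrm{Sim}_k(a_k)$, and fill the slots as follows.

| | Slot 1 | Slot 2 | Slot 3 |
|---|---|---|---|
| Role 1 | $0$ | $Q_2$ | $2Q_3$ |
| Role 2 | $2Q_1$ | $0$ | $Q_3$ |
| Role 3 | $Q_1$ | $2Q_2$ | $0$ |

For this task, set

$$\eta=\frac{\theta}{6\Delta^2},\qquad t=\Big\lceil\frac{2\ln n}{\eta^2}\Big\rceil,\qquad \epsilon=(2bt)^{1/p}.$$

The label $Y$ is uniform on $[K]$, where $K\ge3$. The input consists of $t$ independent blocks of role $\min(Y,3)$. The Adversary has exactly enough budget to complete every block to a vector $(Q_1,Q_2,Q_3)$. The Defender must then tell which of the three strings was forged.

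**Lemma 6.** *On this task, every efficient classifier has error at least $1-1/K-o(1)$ under some efficient attack.*

**Lemma 7.** *Assume that one-way functions do not exist and that $\mathcal L$ requires circuits of size $n^{\omega(1)}$ along $I$. Then, under every efficient attack, some efficient classifier has error at most $1-\frac1{K-1}+o(1)$.*

Together with Theorem 1 and the algorithm of the next section, these lemmas give our main result.

**Theorem 2 (Computation matters).** *Fix $K\ge3$, $p\in\{1,2,\dots,\infty\}$, either penalty, and $0\le\lambda<\frac1{K(K-1)}$. The following are equivalent.*

1. *Every task has an efficient $\delta$-equilibrium for every $\delta>0$.*
2. *Every task satisfies $V^+=V^-$.*
3. $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$.

*If they fail, some task has $V^+-V^-\ge\frac1{K(K-1)}-\lambda$.*

## 6. How to build an equilibrium

Like the Boosted Adversarial Training of Pinot et al., the procedure below repeatedly attacks the current mixture and adds a classifier trained on the result. Its attacks use the multiplicative weights method of Freund & Schapire (1999), applied separately to each example as in Feige et al. (2015).

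> **Algorithm 1.** Given $\delta\in(0,1)$, let $T=\lceil2\ln|\mathcal X|/\delta^2\rceil$. For $s=1,\dots,T$:
>
> 1. On the ball $\|z-x\|_p\le\epsilon$, set $\phi_s(z\mid x,y)\propto\exp\big(\delta\sum_{r<s}[\mathbf 1\{h_r(z)\ne y\}-\lambda\Omega(x,z)]\big)$.
> 2. Choose a deterministic classifier $h_s$ whose error under $\phi_s$ is within $\delta$ of the Bayes error.
>
> Return the uniform mixtures $\bar m$ of the $h_s$ and $\bar\phi$ of the $\phi_s$.

**Lemma 8.** *Let $K\ge2$ and $\lambda\in[0,1)$. For all strategies $m',\phi'$, efficient or not,*

$$\mathcal R(\bar m,\phi')-\mathcal R(m',\bar\phi)\le2\delta .$$

*If $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$ and $1/\delta$ is polynomially bounded, the $h_s$ can be chosen so that $\bar m$ and $\bar\phi$ are efficient.*

Polynomially many rounds therefore always suffice. On our hard tasks, the obstacle is the size of the individual strategies being mixed.

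## 7. Discussion & Conclusion

For three or more classes, randomization guarantees an equilibrium between efficient players exactly when PSPACE has small circuits.

**Two classes.** Our characterization is incomplete for $K=2$. One-way functions give the largest possible gap, and $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$ removes every gap. We do not know what happens if neither holds, since Section 5 needs three marginals.

**Natural data.** Our tasks are constructed for the purpose, and they do not show that image classification lacks an efficient equilibrium. They show that a positive theorem must use more than an $\ell_p$ threat model and the existence of a small generative model for the data. Finding useful sufficient conditions remains open.

---

# Supplementary Material

## A. Results used without proof

**Fact 1** (Goldreich & Levin, 1989; for several bits, Goldreich, 2001, §2.5). There is a randomized oracle algorithm with the following property. Suppose that $\sigma\in\mathbb F_2^n$ and a Boolean function $T$ satisfy

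$$|\mathbb E\,T(R,R\sigma)-\mathbb E\,T(R,W')|\ge\zeta,$$

where $R\in\mathbb F_2^{\ell\times n}$ and $W'\in\mathbb F_2^\ell$ are independent and uniform. Given $\zeta$ and oracle access to $T$, the algorithm runs in time $\mathrm{poly}(n,2^\ell,1/\zeta)$ and outputs $\sigma$ with probability at least $1/\mathrm{poly}(n,2^\ell,1/\zeta)$.

**Fact 2** (Impagliazzo & Luby, 1989). Suppose that one-way functions do not exist. For every efficiently samplable pair $(Y,Z)$ and every inverse polynomial $\gamma$, there is an efficient randomized $B$ such that $(B(Z),Z)$ is within total variation $\gamma$ of $(Y,Z)$ for all large $n$.

The reduction behind Fact 2 treats each length separately, so it applies to our definition. If the smallest such $B$ were not of polynomial size, it would have size $n^{\omega(1)}$ along an infinite set, and the reduction would give a function that is one-way along an infinite set.

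**Fact 3** (Stockmeyer & Meyer, 1973). For $\mathcal L\in\mathsf{PSPACE}$, one can construct in time $\mathrm{poly}(n)$ a quantified Boolean formula with $n$ free variables that defines $\mathcal L\cap\{0,1\}^n$.

## B. Proofs for Section 4

### Proof of Lemma 1

*Part 1.* Let $N$ be the number of preimages of $f(\sigma)$, and let $N'$ be the number of those with hash value $H\sigma$. Then

$$\mathbb E[N'-1\mid\sigma,j]\le N2^{-j}.$$

Fix a polynomial $a\ge1$ and condition on $(\sigma,j)$.

- If $2^j\ge aN$, then $N'=1$ except with probability $1/a$. In that case the only possible answer is $\sigma$.
- If $2^j<aN$, then $\mathbb EN'\le2aN2^{-j}$. So $N'\le2a^2N2^{-j}$ except with probability $1/a$.

Given $(f(\sigma),j,H)$, a hash value shared by $N'$ preimages has probability $N'/N$. On the event $N'\le2a^2N2^{-j}$, this is at most $2a^2$ times its uniform probability. The probability that this event occurs and $S$ answers is therefore at most $2a^2$ times the probability that $S$ answers when given an independent uniform hash value. That last experiment is an efficient attempt to invert $f$, so it succeeds with negligible probability.

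Hence $\mathbb P(S(P)\notin\{\sigma,\bot\})\le2/a$ for large $n$. The polynomial $a$ was arbitrary.

*Part 2.* Let $s_j$ be the probability that $S$ answers at level $j$. One-wayness makes $s_0$ negligible.

At a level $j<2n$, let $S^+$ append a random row to $H$ and run $S$ with both values of the extra hash bit. The run with the correct bit is distributed as a puzzle of level $j+1$, so $S^+$ answers with probability at least $s_{j+1}$. At level $2n$, the matrix $H$ is injective except with probability $2^{-n}$, and $S^+$ uses Gaussian elimination.

After fixing its coins suitably,

$$\mathbb P(S^+(P)\ne\bot)-\mathbb P(S(P)\ne\bot)\ \ge\ \frac{1-2^{-n}-s_0}{2n+1}\ \ge\ \frac1{3n}$$

for large $n$. The claim follows. ∎

### Proof of Lemma 2

Put $\zeta=1/(2nt)$. Let $\gamma$ be the inverse-polynomial success probability in Fact 1. Let $s'$ be a polynomial bound on the size of that algorithm when its oracle is a circuit of size $s$.

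Build $S$ greedily, starting from the solver that never answers. Suppose some circuit $C$ of size $s'$ satisfies

$$\mathbb P\big(S(P)=\bot\text{ and }C(P)\text{ is consistent with }P\big)\ge\gamma\zeta .$$

Then let $S$ also try $C$ and check its answer. This can happen at most $1/(\gamma\zeta)$ times, so the final $S$ is efficient.

For a circuit $T$ of size $s$, define

$$A(P,\sigma)=\big|\mathbb E_R\,T(P,R,R\sigma)-\mathbb E_{R,W'}\,T(P,R,W')\big|.$$

If $\mathbb P(S(P)=\bot,\ A\ge\zeta)\ge\zeta$, then Fact 1, with its best coins fixed, would give another circuit to add. Therefore

$$\mathbb E\big[\mathbf 1\{S(P)=\bot\}\,A(P,\sigma)\big]\le2\zeta. \tag{1}$$

Now replace $W_i$ by $W_i'$ one index at a time. At step $i$, fix the coins of the distinguisher and the data of all other indices, which are independent of index $i$. Nothing changes when $\chi_i=0$. When $\chi_i=1$, the distinguisher is a fixed circuit of size at most $s$ in $(P_i,R_i,W_i)$, and $S(P_i)=\bot$. By (1), the step changes its acceptance probability by at most $2\zeta$. The total is at most $2\zeta t=1/n$. ∎

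### Proof of Theorem 1

An attack moves each coordinate by at most $t$, so rounding always recovers the $P_i$ and $R_i$. Moving each of the first $t$ coordinates by at most $1$ is allowed. By Hölder's inequality, every attack satisfies

$$\sum_{i\le t}|Z_i-X_i|\le t. \tag{2}$$

*Part 1.* Let $m$ be efficient. Consider the following test on $(P_i,R_i,\chi_i,W_i)_{i\le t}$. It draws independent uniform labels $Y,Y'$. It forms the point $z$ that encodes $(P_i,R_i)_{i\le t}$ and has

$$z_i=c_Y(W_i)\ \text{ if }\chi_i=1,\qquad z_i=c_{Y'}(W_i)\ \text{ if }\chi_i=0 .$$

It accepts if $m(z)=Y$. The test has polynomial size $s$ and calls no solver. Take $S$ from Lemma 2 for this $s$, and let $\mathcal E=\{P:S(P)=\bot\}$.

For a fresh uniform pad $W'$, the law of $c_y(W')$ does not depend on $y$. With the pads $W_i'$, the point $z$ is thus independent of $Y$, and the test accepts with probability $1/K$. With the true pads, it accepts with probability at most $1/K+1/n$.

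The attack draws a uniform $Y'$. For every $i$ with $S(P_i)\neq\bot$, it computes $\hat W_i=R_iS(P_i)$ and adds

$$c_{Y'}(\hat W_i)-c_Y(\hat W_i)\in\{-1,0,1\}$$

to $X_i$. This is efficient and allowed, and it changes nothing when $Y'=Y$. By Lemma 1, its output is the point $z$ above except with negligible probability.

*Part 2.* Let $\phi$ be efficient. By replacing it with its equal mixture with the identity attack, it suffices to bound the error under attack.

Put $\tau=12n+1$ and

$$\psi(u)=\begin{cases}u^2&\text{if }|u|\le\tau,\\ 2\tau|u|-\tau^2&\text{otherwise.}\end{cases}$$

This function is convex and $2\tau$-Lipschitz. With $U=\{i:\chi_i=1\}$, consider the decision rule

$$\operatorname*{argmin}_{k\in[K]}\ \sum_{i\in U}\psi\big(Z_i-c_k(W_i)\big). \tag{3}$$

Consider the test on $(P_i,R_i,\chi_i,W_i)_{i\le t}$ that draws $Y$, forms $X$, runs $\phi$, and checks whether (3) returns $Y$. It has polynomial size $s$ and calls no solver. Take $S$ from Lemma 2, take $S^+$ from Lemma 1, and set

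$$\mathcal E=\{P:S(P)=\bot,\ S^+(P)\ne\bot\}.$$

Our classifier computes $U$ and applies (3) with the pads $R_iS^+(P_i)$. These are the true pads except with negligible probability. By Lemma 2, it remains to show that the test accepts with probability $1-o(1)$ when run on the pads $W'_i$.

In that experiment, Chernoff bounds show that, with probability $1-o(1)$,

$$|U|\ge\frac t{4n},\qquad \#\{i\in U:X_i\in\{0,q\}\}\le\frac{2t}q .$$

Condition on values of $Y$, $X$ and $Z$ for which this holds. The pads $W_i'$ with $i\in U$ remain independent, each uniform subject to $c_Y(W_i')=X_i$. Fix $k\ne Y$ and put

$$\xi_i=\psi\big(Z_i-c_k(W_i')\big)-\psi(Z_i-X_i),\qquad\text{so that } |\xi_i|\le2\tau .$$

If $0<X_i<q$, then $c_k(W_i')-X_i$ is the difference of two independent fair bits. Writing $u=Z_i-X_i$, we get

$$\mathbb E\xi_i=\tfrac14\big[\psi(u+1)+\psi(u-1)-2\psi(u)\big].$$

This is nonnegative, and equals $1/2$ when $|u|\le12n$. By (2), at most $t/(12n)$ indices have $|u|>12n$. So, for large $n$,

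$$\sum_{i\in U}\mathbb E\xi_i\ \ge\ \frac12\Big(\frac t{4n}-\frac t{12n}-\frac{2t}q\Big)-\frac{4\tau t}q\ \ge\ \frac t{13n}.$$

Hoeffding's inequality gives

$$\mathbb P\Big(\sum_{i\in U}\xi_i\le0\Big)\le\exp\Big(-\frac{t}{8(13n)^2\tau^2}\Big)=o(1).$$

A union bound over $k$ proves Part 2.

Part 1 gives $V^+\ge(1-\lambda)(1-1/K)$. Part 2 gives $V^-\le0$, and the identity attack gives $V^-\ge0$. ∎

## C. Proofs for Sections 5 and 6

### Proof of Lemma 3

**Arithmetization.** Take the formula of Fact 3 in prenex form. By adding innermost existential variables, we may assume that its matrix is a CNF in which every variable occurs at most three times. For the last property, replace the occurrences of each variable $w$ by copies linked by $w\Rightarrow w_1\Rightarrow\dots\Rightarrow w_k\Rightarrow w$. Let $N$ be the total number of variables, with the free ones listed first.

Represent negation by $1-r_i$, and put

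$$F_0=\prod_{\text{clauses}}\Big(1-\prod_{\text{literals}}(1-\text{literal})\Big).$$

This polynomial has degree at most 3 in each variable. Write $F^0$ and $F^1$ for $F$ with $r_i$ set to $0$ and $1$. We use three operators on coordinate $i$:

$$\mathrm{Lin}_iF=(1-r_i)F^0+r_iF^1,\qquad \forall_iF=F^0F^1,\qquad \exists_iF=1-(1-F^0)(1-F^1).$$

Apply the quantifiers from the inside out, linearizing all $N$ coordinates before each quantifier and after the last. This gives polynomials $F_0,\dots,F_J$ in $N$ variables, with $N\le J=O(N^2)$. All have individual degrees at most 3, and $F_J(w,0,\dots,0)=\mathbf 1\{w\in\mathcal L\}$ for $w\in\{0,1\}^n$. We work over a field $\mathbb F$ of polynomial size $q\ge6(J+1)$.

For $j<J$, let $i_j$ be the coordinate of the operator applied to $F_j$, and let $i_J=1$. Let $\Lambda_j(r)$ be the line through $r\in\mathbb F^N$ in direction $i_j$, parametrized by that coordinate. For $j\geq1$ there is an efficient function $\Phi_j$ such that $F_j(r)=\Phi_j(r,g)$ when $g$ is the restriction of $F_{j-1}$ to $\Lambda_{j-1}(r)$.

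**The system.** There is a variable $u(j,\Lambda,g)$ for each level $j$, each line $\Lambda$ in direction $i_j$, and each of the $q^4$ univariate polynomials $g$ of degree at most 3. The equations are

$$\sum_g u(j,\Lambda,g)=1\qquad\text{for all }j,\Lambda, \tag{4}$$

$$\sum_{g:\ g(r_{i_0})=F_0(r)}u(0,\Lambda_0(r),g)=1\qquad\text{for all }r, \tag{5}$$

and, for all $j\ge1$, $r\in\mathbb F^N$ and $c\in\mathbb F$,

$$\sum_{g:\ g(r_{i_j})=c}u(j,\Lambda_j(r),g)\ +\sum_{g:\ \Phi_j(r,g)\ne c}u(j-1,\Lambda_{j-1}(r),g)=1. \tag{6}$$

This system is explicit. Call $g$ *true* for $(j,\Lambda)$ if it is the restriction of $F_j$ to $\Lambda$, and *false* otherwise. The indicator of the true polynomials solves the system, which proves Part 1.

**Approximate solutions.** Let $u\ge0$ have defect at most $\theta$. There are at most $2(J+1)q^{N+1}$ equations. So the average violation over any family of at least $q^{N-1}$ equations is at most

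$$\theta'=2(J+1)q^2\theta.$$

Let $a_j$ be the weight of the true polynomial and $f_j$ the total weight of the false ones, both averaged over the lines of level $j$. Set $f_{-1}=0$. Equation (4) gives $a_j+f_j\le1+\theta'$.

Average (6) over uniform $r$ with $c=F_j(r)$, or average (5) if $j=0$. A false polynomial agrees with the true one on at most three points of its line. The second sum in (6) contains only false polynomials. Hence

$$1-\theta'\le a_j+\tfrac3qf_j+f_{j-1}.$$

Combining the two inequalities gives $(1-3/q)f_j\le f_{j-1}+2\theta'$. Since $(1-3/q)^{J+1}\ge1/2$, we obtain $f_J\le4(J+1)\theta'$.

By Markov's inequality, all but a fraction $3(4J+5)\theta'$ of the lines of level $J$ have false weight below $1/3$ and total weight above $2/3$. On such a line the true polynomial is the heaviest. Choose the inverse polynomial $\theta$ so that the exceptional fraction is at most $\frac1{3(3N+1)}$. Then $q^4$ evaluations of $u$ compute $F_J(r)$ for all but that fraction of the points $r$.

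**Self-correction.** To compute $F_J$ at an arbitrary $r$, draw a uniform $r'\in\mathbb F^N$ and evaluate at $r+cr'$ for $3N+1$ distinct nonzero values of $c$. Each of these points is uniform, so all answers are correct with probability at least $2/3$. Since $F_J$ has total degree at most $3N$, interpolation then gives $F_J(r)$.

Majority voting reduces the error below $2^{-n}$. Some choice of coins therefore works for all $w\in\{0,1\}^n$, which proves Part 2. ∎

### Proof of Lemma 4

To sample a uniform incidence, draw a uniform equation and a uniform index in $[\Delta]$, and retry if the index exceeds the length of the equation. To sample $\mu_3$, draw a uniform incidence $(v,e)$. Return $(e,1)$ if $v$ is the first variable of $e$, and $(e,0)$ otherwise.

Let $u^*$ be an exact solution. For $o=(v,e)$, set

$$\pi^*(\mathrm{on}(o))=\frac{u_v^*}{|O|},\qquad \pi^*(\mathrm{off}(o))=\frac{1-u_v^*}{|O|}.$$

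The first two marginals are uniform because $o\mapsto o^+$ permutes the incidences of each variable. The third is $\mu_3$ because $u^*$ solves the equations.

For the converse, let $\bar u(o)=|O|\,\pi(\mathrm{on}(o))$. We have

$$\pi_1(o)-\pi_2(o^+)=\pi(\mathrm{on}(o))-\pi(\mathrm{on}(o^+)),\qquad \pi_3(e,1)=\sum_{v\in e}\pi(\mathrm{on}(v,e)).$$

Using the bounds on the marginals, and then passing from $\bar u$ to $\tilde u$, gives

$$\sum_o|\tilde u(o)-\tilde u(o^+)|\le4\eta|O|,\qquad \sum_e\Big|\sum_{v\in e}\tilde u(v,e)-1\Big|\le2\eta|O|.$$

Let $u_v$ be the value of $\tilde u$ at the first incidence of $v$. Each cycle of incidences has length at most $\Delta$, so the first bound implies

$$\sum_{(v,e)\in O}|\tilde u(v,e)-u_v|\le4\Delta\eta|O|.$$

The total violation of $u$ is thus at most $(4\Delta+2)\eta|O|\le6\Delta^2\eta|E|$. ∎

### Proof of Lemma 5

We include the construction because each simulator must know its own input. We work with bits, which are converted to signs at the end. Take a polynomial-size NAND circuit that decides validity. Every wire $w$ receives three shares $w_1,w_2,w_3$ whose XOR is its value.

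**Sharing.** For an input wire belonging to $a_k$, share $k$ is zero, share $k+1$ is a fair coin, and share $k+2$ makes the XOR correct. For a gate with inputs $u,v$ and output $w$, draw fair coins $r_1,r_2,r_3$ and set

$$w_i=1\oplus u_iv_i\oplus u_{i+1}v_i\oplus u_iv_{i+1}\oplus r_i\oplus r_{i+1}. \tag{7}$$

The XOR of these three shares is $1\oplus uv$, as required. The string $Q_i$ contains share $i$ of every wire, coin $r_i$ of every gate, and a copy of all three shares of the final output.

**Simulation.** The map $\mathrm{Sim}_k$ shares $a_k$ as above. For each wire of the other two inputs, it writes the prescribed zero share and a fair coin for the other visible share. At each gate it draws $r_{k+1}$, $r_{k+2}$ and $w_{k+2}$ uniformly, and computes $w_{k+1}$ from (7). It completes the list of final output shares so that their XOR is $1$, and writes that list in both strings.

Fix a valid triple. The coins of $\mathrm{Share}$ are in bijection with those of $\mathrm{Sim}_k$. On input wires they differ by known bits. At each gate, given the earlier wires and $r_{k+2}$, equation (7) for $i=k+2$ is a bijection between $r_k$ and $w_{k+2}$. This correspondence preserves $(Q_{k+1},Q_{k+2})$ and is efficiently invertible, which proves Part 1.

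**Soundness.** The name $a_k$ is the XOR of its two visible shares. Suppose that all three pairs are possible outputs of their simulators. Then the input shares have the correct XORs, and (7) holds for all three indices at every gate. The three final lists coincide, match the actual output shares, and have XOR equal to $1$. The circuit therefore accepts, which proves Part 2. ∎

### Proof of Lemma 6

Consider a block of role $k$ with name $a_k$. Each valid triple with $k$-th entry $a_k$ determines a *completion* $(Q_1,Q_2,Q_3)$ by Lemma 5. There are at most $\Delta$ such triples, and the completions can be listed efficiently. A completion changes $2b$ coordinates by exactly $1$, so completing all blocks is an allowed attack.

First let an unbounded Adversary choose the triples independently from $\pi^*(\cdot\mid a_k)$. By Lemma 5, its output consists of $t$ independent copies of $\mathrm{Share}(a)$ with $a\sim\pi^*$, whatever the label. Every classifier has error $1-1/K$ under this attack.

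Fix an efficient $m$ and a label $y$. We replace the completion rules one block at a time. At step $i$, for $\zeta\in\{\pm1\}^{3b}$, let $e(\zeta)$ be the error of $m$ on class $y$ when block $i$ is set to $\zeta$ and the other blocks follow their current rules.

By Hoeffding's inequality and a union bound over $\zeta$, some list of $O(bt^2n^2)$ samples of the other completed blocks and of the coins of $m$ gives an empirical estimate $\hat e$ with

$$\max_\zeta|\hat e(\zeta)-e(\zeta)|\le\frac1{2tn}.$$

The new rule for block $i$ stores this list and chooses the completion that maximizes $\hat e$. The completed blocks are independent, so the error decreases by at most $1/(tn)$. The new rule does not call the other rules, so its size is bounded by the same polynomial at every step.

After $t$ steps for each label, the attack is efficient and causes error at least $1-1/K-1/n$. On inputs outside the support, it returns its input whenever the proposed move is undefined or not allowed. ∎

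### Proof of Lemma 7

**Step 1: points reachable from three classes.** Let $x^1,x^2,x^3$ lie in the supports of classes $1,2,3$, and let $z$ be within distance $\epsilon$ of all three. In each coordinate, their three values are $0$, $\alpha$ and $2\alpha'$ in some order, with $\alpha,\alpha'\in\{\pm1\}$.

For finite $p$ and real $u$,

$$|u|^p+|u-2\alpha'|^p+|u-\alpha|^p\ge2.$$

Indeed, the first two terms already sum to at least $2$. Equality forces $u=\alpha$, and then $\alpha=\alpha'$. Summing over the $3bt$ coordinates gives

$$\sum_k\|z-x^k\|_p^p\ge6bt=3\epsilon^p,$$

so equality holds in every coordinate. For $p=\infty$, the bounds $|u|\le1$ and $|u-2\alpha'|\le1$ force $u=\alpha'$. Then $|u-\alpha|\le1$ forces $\alpha=\alpha'$.

Thus each block $z_i$ is a triple of sign strings whose three pairs are those written in $x^1_i,x^2_i,x^3_i$. Let $\mathrm{dec}(z_i)$ be the triple of names read from these pairs. By Lemma 5 it is valid, and its $k$-th entry is the name of $x_i^k$.

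**Step 2: the classifier.** Fix an efficient attack. Let $\rho_k$ be the law of $Z$ given $Y=k$, and let $\beta_k(z)=\mathbb P(Y=k\mid Z=z)$. Define the overlap

$$\kappa=\sum_z\min\big(\rho_1(z),\rho_2(z),\rho_3(z)\big).$$

Put $\gamma=\eta/(4Kn)$. Apply Fact 2 with accuracy $\gamma/4$, take the empirical frequencies of polynomially many runs of $B$, and fix the coins. This gives an efficient deterministic map $\hat\beta$ to probability vectors with

$$\mathbb E\|\hat\beta(Z)-\beta(Z)\|_1\le\gamma .$$

Since $\max_k\beta_k\ge(1-\min_{k\le3}\beta_k)/(K-1)$, the classifier $\operatorname{argmax}_k\hat\beta_k$ has accuracy at least

$$\mathbb E\max_k\beta_k(Z)-\gamma\ \ge\ \frac{1-\kappa/K}{K-1}-\gamma.$$

It remains to prove that $\kappa<1/n$ for all large $n\in I$. Suppose that $\kappa\ge1/n$.

**Step 3: overlap gives an almost exact coupling.** Draw $Z^*$ from $\min(\rho_1,\rho_2,\rho_3)/\kappa$. For $k=1,2,3$, draw $X^k$ from the law of $X$ given $Z=Z^*$ and $Y=k$.

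The law of $X^k$ is pointwise at most $1/\kappa$ times the law of class $k$. Its Kullback–Leibler divergence from that law is therefore at most $\ln n$. Class $k$ is a product of $t$ identically distributed blocks. By superadditivity, convexity and Pinsker's inequality, a uniformly chosen block of $X^k$ has a law within $\ell_1$ distance

$$\sqrt{2\ln n/t}\le\eta$$

of the law of a fresh block of role $k$.

Let $\pi$ be the law of $\mathrm{dec}(Z_i^*)$ for uniform $i\in[t]$. By Step 1, it is supported on valid triples and satisfies $\|\pi_k-\mu_k\|_1\le\eta$ for each $k$.

**Step 4: the coupling can be computed.** Define

$$w=\frac{\min_{k\le3}\beta_k}{\beta_1},\qquad \hat w=\frac{\min_{k\le3}\hat\beta_k}{\hat\beta_1},$$

with $0/0=0$. Both lie in $[0,1]$, and $Z^*$ has law $w\rho_1/\kappa$.

When $Y=1$ and $w(Z)>0$, Step 1 shows that the first entry of $\mathrm{dec}(Z_i)$ is the name of $X_i$. Given $Y=1$, that name is uniform on $O$. Hence, with $i$ uniform,

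$$|O|\,\pi(\mathrm{on}(o))=\frac1\kappa\,\mathbb E\Big[w(Z)\,\mathbf 1\{\mathrm{dec}(Z_i)=\mathrm{on}(o)\}\ \Big|\ Y=1,\ X_i\text{ has name }o\Big]. \tag{8}$$

Pointwise,

$$\beta_1|w-\hat w|\le\big|\min_{k\le3}\beta_k-\min_{k\le3}\hat\beta_k\big|+\hat w\,|\hat\beta_1-\beta_1|\le2\|\hat\beta-\beta\|_1.$$

The density of $\rho_1$ with respect to the law of $Z$ is $K\beta_1$. So replacing $w$ by $\hat w$ in (8) changes it by at most $2K\gamma/\kappa\le\eta/2$ on average over $o$.

After this replacement, the expectation is that of an efficient experiment. Choose $i$, simulate block $i$ from the name $o$, draw the other blocks afresh, and run the attack with label $1$. Average $O(n^2/\eta^2)$ runs, multiply by a stored approximation of $1/\kappa\le n$, and fix the coins. This gives a polynomial-size circuit $\tilde u$ satisfying the hypothesis of Lemma 4.

Lemma 4 now yields a polynomial-size circuit for a vector of defect at most $6\Delta^2\eta=\theta$. By Lemma 3, $\mathcal L\cap\{0,1\}^n$ has a circuit whose size is bounded by a polynomial depending only on the task and the attack. This can happen for only finitely many $n\in I$. ∎

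### Proof of Lemma 8

**Equilibrium.** Fix $(x,y)$ and write $g_s(z)=\mathbf 1\{h_s(z)\ne y\}-\lambda\Omega(x,z)\in[-1,1]$. By Hoeffding's lemma, the logarithm of the normalizing constant in Algorithm 1 grows in round $s$ by at most $\delta\,\mathbb E_{\phi_s}g_s+\delta^2/2$. It starts at no more than $\ln|\mathcal X|$ and ends at no less than $\delta\max_z\sum_sg_s(z)$. Therefore

$$\max_z\frac1T\sum_sg_s(z)\le\frac1T\sum_s\mathbb E_{\phi_s}g_s+\delta .$$

Average over $(x,y)\sim\mathcal D$ and use the choice of $h_s$. For all $m'$ and $\phi'$,

$$\mathcal R(\bar m,\phi')\le\frac1T\sum_s\mathcal R(h_s,\phi_s)+\delta\le\mathcal R(m',\bar\phi)+2\delta .$$

**Efficiency.** Define $h_s(z)$ by computing each score

$$\sum_x\mathcal D(x,k)\,\phi_s(z\mid x,k)$$

to within $\delta/(2|\mathcal X|)$ with a fixed deterministic procedure, and returning a label of largest computed score. Its error is within $\delta$ of the Bayes error. Each $\phi_s$ is defined exactly from the classifiers so obtained, so rounding errors do not accumulate across rounds.

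A score is a sum over the coin sequences of the sampler of $\mathcal D$. A normalizing constant is a sum over the grid of terms in $[e^{-T},e^T]$. Both can be evaluated to polynomially many bits in polynomial space, apart from calls to $h_r$ with $r<s$. The recursion has depth at most $T$, which is polynomial. Thus $h_s(z)$ is computable in polynomial space from $s$, $z$ and a polynomial-length description of the task.

Scanning the ball and accumulating probabilities also samples $\phi_s(\cdot\mid x,y)$ in polynomial space, from polynomially many random bits and with exponentially small error. If $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$, every output bit of these procedures has a polynomial-size circuit. Choosing $s$ uniformly implements $\bar m$ and $\bar\phi$. ∎

### Proof of Theorem 2

Lemma 8 shows that (3) implies (1). Definition 2 shows that (1) implies (2).

Suppose that (3) fails. If one-way functions exist, Theorem 1 gives a task with

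$$V^+-V^-\ge(1-\lambda)\Big(1-\frac1K\Big)\ge\frac1{K(K-1)}-\lambda .$$

Otherwise, choose $\mathcal L\in\mathsf{PSPACE}\setminus\mathsf{P/poly}$. Choose $n_1<n_2<\cdots$ such that $\mathcal L$ requires circuits of size greater than $n_j^{\,j}$ at length $n_j$, and let $I=\{n_1,n_2,\dots\}$. The penalty lies in $[0,1]$, so Lemmas 6 and 7 show that the task of Section 5 satisfies

$$V^+\ge1-\frac1K-\lambda,\qquad V^-\le1-\frac1{K-1}.$$

In both cases some task has $V^+-V^-\ge\frac1{K(K-1)}-\lambda>0$, and (2) fails. ∎
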